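# Connectivity of the learning space of ReLU networks: a least-squares proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow keeps the weights of a ReLU network on an intersection of quadrics, the invariant set, which is fixed at initialization. For architectures given by a directed acyclic graph (DAG), Nurisso, Leroy, Petri and Vaccarino determined exactly when this set is connected, in terms of bottleneck neurons and balance inequalities. We give a short, self-contained proof of their theorem in full generality. The invariant set is connected precisely when each weight vanishes somewhere on it. To test a weight, we set it to zero and fit the balance equations by least squares over a box. If the fit is not exact, the signs of the residual single out a set of neurons that violates a bottleneck inequality. The argument needs no auxiliary network and quotes no theorem on flows, duality or quadrics. It also gives the number of connected components and the range of every weight.

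## 1 Introduction

When a ReLU network is trained by gradient flow, each hidden neuron preserves the difference between the squared norms of its incoming and outgoing weights. Training therefore takes place on a level set of these quantities, called the *invariant set*. If this set is disconnected, part of it is out of reach from the start, whatever the data.

The main theorem of Nurisso et al. (2026, Theorem 1) decides connectedness for every DAG architecture and every initialization. Its proof starts from a criterion for intersections of quadrics and attaches an auxiliary circulation problem to each bottleneck. It then glues solutions of these problems to flows on the rest of the graph, applies Hoffman's circulation theorem, and analyzes the resulting cuts. In this paper we replace that route by one minimization on the original graph.

The paper makes three contributions.

- We decide whether prescribed weights can vanish by reading the signs of a least-squares residual (Proposition 1). Non-emptiness of the invariant set is a special case.
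- We observe that the sets in the bottleneck conditions are exactly the sets of hidden neurons with a single exit or a single entrance (Lemma 1). With an elementary argument about signs (Proposition 2), this proves the theorem.
- From the same statements we obtain the number of components and the values that each weight can take (Corollaries 1 and 2).

Every step is proved below. The only existence theorem used is that a continuous function on a compact box has a minimum. Appendix A.2 compares the two proofs.

### 1.1 Related Works

**Invariant sets of ReLU networks.** The conservation laws appear in Du et al. (2018). Nurisso et al. (2024) counted the components of the invariant set for shallow networks, where it is a product of quadrics. The incidence-matrix formulation, the bottleneck conditions and Theorem 1 below are due to Nurisso et al. (2026), whose proof is the only earlier one we know. Leroy et al. (2026) relate different invariant sets by minimizing a convex potential along rescaling orbits.

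**Intersections of quadrics.** A system that is linear in the squares of its variables defines a union of reflected copies of a convex polyhedron. This description is classical, as is the resulting connectedness criterion (López de Medrano, 2023, Proposition 4.7). Our Proposition 2 is that criterion in a form that counts components.

**Flows and least squares.** The statement of Proposition 1 is an uncapacitated version of the feasibility theorems of Gale (1957) and Hoffman (1960), and we do not claim it as new. Our proof of it adapts two known ideas. A least-squares residual certifies infeasibility in proofs of Farkas' lemma (Dax, 1997). The signs of a minimum-norm point identify a minimizer of a submodular function, such as a cut function (Fujishige, 2005). What we add is their direct use on the balance equations, together with Lemma 1, which turns the certificate into a bottleneck condition.

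## 2 Setup and notation

We first recall the setting of Nurisso et al. (2026), and then record two facts about sets of hidden neurons.

**DAG neural networks.** Let $G=(V,E)$ be a finite DAG whose nodes are partitioned into inputs $V_I$, outputs $V_O$ and hidden neurons $\tilde V$. No edge enters an input and no edge leaves an output. As in the source, each hidden neuron has at least one incoming and one outgoing edge. By acyclicity, it then lies on a directed path from an input to an output.

A parameter is a vector $\theta\in\mathbb R^E$. Squares, square roots and products $\odot$ of vectors are taken entrywise. For a vector $y$ and a set $A$ of indices, we write $y(A)=\sum_{a\in A}y_a$.

**Invariant sets.** Let $\tilde B$ be the incidence matrix of $G$ restricted to the hidden rows:
$$
(\tilde Bx)_v=\sum_{i\to v}x_{(i,v)}-\sum_{v\to j}x_{(v,j)},\qquad v\in\tilde V,\ x\in\mathbb R^E .
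$$
Gradient flow conserves $\tilde B\theta^2$. The *invariant set* of a balance vector $c\in\mathbb R^{\tilde V}$ is
$$
\mathcal H_G(c)=\{\theta\in\mathbb R^E:\tilde B\theta^2=c\}.
$$

**Exits and entrances.** For $T\subseteq\tilde V$, let $\delta^+(T)$ be the set of edges from $T$ to $V\setminus T$, its *exits*. Let $\delta^-(T)$ be the set of edges from $V\setminus T$ to $T$, its *entrances*. When we add up the rows of $\tilde B$ indexed by $T$, the edges inside $T$ cancel:
$$
(\tilde Bx)(T)=x(\delta^-(T))-x(\delta^+(T)). \tag{1}
$$

By acyclicity, a non-empty $T\subseteq\tilde V$ has a *last* neuron, meaning one with no out-neighbor in $T$. All outgoing edges of that neuron are exits. The same argument applies backwards, so
$$
\text{every non-empty }T\subseteq\tilde V\text{ has at least one exit and at least one entrance.} \tag{2}
$$

## 3 Topology of the invariant set

Fix $c\in\mathbb R^{\tilde V}$. We first ask which weights can vanish on $\mathcal H_G(c)$, and then show that the answer determines the connected components.

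### 3.1 Non-emptiness

**Proposition 1 (Prescribed zeros).** *Let $F\subseteq E$. Some $\theta\in\mathcal H_G(c)$ vanishes on all of $F$ if and only if, for every $T\subseteq\tilde V$,*
$$
\delta^+(T)\subseteq F\ \Longrightarrow\ c(T)\ge0,
\qquad\qquad
\delta^-(T)\subseteq F\ \Longrightarrow\ c(T)\le0. \tag{3}
$$

*Proof.* Necessity is (1) with $x=\theta^2$.

Conversely, assume (3) and put $M=\sum_{v\in\tilde V}|c_v|$. Choose $x$ minimizing $\frac12\|\tilde Bx-c\|^2$ over the compact box
$$
\{x\in[0,M]^E:\ x_e=0\text{ for all }e\in F\}.
$$
Let $r=\tilde Bx-c$ be the residual, extended by zero to the inputs and outputs. The partial derivative of the objective with respect to $x_{(i,j)}$ is $r_j-r_i$. By minimality, every edge $(i,j)\notin F$ therefore satisfies
$$
r_i<r_j\ \Longrightarrow\ x_{(i,j)}=0,
\qquad\qquad
r_i>r_j\ \Longrightarrow\ x_{(i,j)}=M. \tag{4}
$$

Suppose that $T=\{v:r_v>0\}\subseteq\tilde V$ is non-empty. Edges of $F$ carry the value $0$. Among the other edges, (4) shows that the entrances of $T$ carry $0$ and the exits carry $M$. Hence (1) gives
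$$
c(T)<c(T)+r(T)=(\tilde Bx)(T)=-M\,|\delta^+(T)\setminus F| .
$$
Since $c(T)\ge-M$, the set $\delta^+(T)\setminus F$ must be empty. The inequality then reads $c(T)<0$, contradicting (3).

Likewise, if $T=\{v:r_v<0\}$ is non-empty, its exits carry $0$ and its entrances outside $F$ carry $M$. Thus $c(T)>M\,|\delta^-(T)\setminus F|$. This forces $\delta^-(T)\subseteq F$ and $c(T)>0$, again contradicting (3).

Therefore $r=0$, and $\theta=\sqrt x$ is the required point. ∎

For $F=\emptyset$, fact (2) shows that the premises in (3) hold only for $T=\emptyset$. So **$\mathcal H_G(c)$ is never empty.**

### 3.2 Connectedness

Call an edge $e$ *locked* if $\theta_e\ne0$ for every $\theta\in\mathcal H_G(c)$. A locked weight cannot change sign along a path in the invariant set. The next statement says that there is no other obstruction.

**Proposition 2 (Components are sign patterns).** *If $k$ edges are locked, then $\mathcal H_G(c)$ has exactly $2^k$ connected components, one for each choice of signs on these edges. Each component is path-connected.*

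*Proof.* The set $P=\{x\ge0:\tilde Bx=c\}$ is convex, and it is non-empty by Section 3.1. So $\mathcal H_G(c)$ is the union of the non-empty path-connected pieces
$$
H_s=\{s\odot\sqrt x:\ x\in P\},\qquad s\in\{-1,1\}^E .
$$
If $s$ and $s'$ differ only at an unlocked edge $e$, any $x\in P$ with $x_e=0$ gives a common point of $H_s$ and $H_{s'}$. Changing one sign at a time, we see that the pieces with prescribed signs on the locked edges have a path-connected union. These $2^k$ unions lie in distinct components, because a locked coordinate is continuous and never zero on $\mathcal H_G(c)$. ∎

It remains to express the locked edges in the language of bottlenecks.

**Definition 1 (Bottlenecks; Nurisso et al., 2026).** An *out-bottleneck* is a hidden neuron $v$ with exactly one outgoing edge, and $V_B^+$ is the set of these neurons. The set $\overline{\mathrm{Anc}}(v)$ of *pure ancestors* consists of the hidden neurons all of whose paths to $V_O$ contain $v$. A set $T\subseteq\overline{\mathrm{Anc}}(v)$ is *stable by forward edges* if it contains every out-neighbor of every neuron in $T\setminus\{v\}$. Reversing all edges and exchanging $V_I$ with $V_O$ defines the set $V_B^-$ of *in-bottlenecks*, the *pure descendants* $\overline{\mathrm{Desc}}(v)$, and *stability by backward edges*.

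This wording makes two conventions of the source explicit. A bottleneck counts among its own pure ancestors or descendants, and only hidden neurons enter the sets $T$, since only they have a balance.

**Lemma 1 (Single exits).** *A non-empty set $T\subseteq\tilde V$ has exactly one exit if and only if, for some $v\in V_B^+$, it is a subset of $\overline{\mathrm{Anc}}(v)$ stable by forward edges. The same holds for entrances, with $V_B^-$, $\overline{\mathrm{Desc}}(v)$ and backward edges.*

*Proof.* Suppose $T$ has exactly one exit, and let $v$ be a last neuron of $T$. Every outgoing edge of $v$ is an exit, so $v\in V_B^+$ and the unique exit starts at $v$. No other neuron of $T$ has an out-neighbor outside $T$, which is stability. Every path from $T$ to $V_O$ uses the exit and so contains $v$, which gives $T\subseteq\overline{\mathrm{Anc}}(v)$.

Conversely, stability leaves the single outgoing edge of $v$ as the only possible exit, and an exit exists by (2).

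Reversing all edges gives the statement for entrances. ∎

**Theorem 1 (Nurisso et al., 2026).** *The invariant set $\mathcal H_G(c)$ is connected if and only if both of the following hold:*

1. *$c(T)\ge0$ whenever $v\in V_B^+$ and $T\subseteq\overline{\mathrm{Anc}}(v)$ is stable by forward edges;*
2. *$c(T)\le0$ whenever $v\in V_B^-$ and $T\subseteq\overline{\mathrm{Desc}}(v)$ is stable by backward edges.*

*Proof.* By Proposition 2, $\mathcal H_G(c)$ is connected if and only if no edge is locked. By Proposition 1, this means that (3) holds with $F=\{e\}$ for every $e\in E$. The empty set satisfies all the inequalities. So by (2), the condition is that $c(T)\ge0$ for every $T\subseteq\tilde V$ with exactly one exit, and $c(T)\le0$ for every $T\subseteq\tilde V$ with exactly one entrance. By Lemma 1, these are conditions 1 and 2. ∎

The argument also gives two quantitative statements. For an edge $e$, let
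$$
m_e=\max\Big(\{0\}\cup\{-c(T):\delta^+(T)=\{e\}\}\cup\{c(T):\delta^-(T)=\{e\}\}\Big),
$$
where $T$ ranges over the subsets of $\tilde V$.

**Corollary 1.** *The number of connected components of $\mathcal H_G(c)$ is $2^{|\{e\in E\,:\,m_e>0\}|}$.*

*Proof.* By Proposition 1 and (2), $e$ is locked exactly when $m_e>0$. Apply Proposition 2. ∎

**Corollary 2.** *The values taken by $\theta_e$ on $\mathcal H_G(c)$ are exactly the real numbers $t$ with $t^2\ge m_e$.*

The proof is in Appendix A.1.

**A worked example.** Take inputs $0,1$, hidden neurons $2,3,4$ and output $5$, with edges
$$
(0,2),\ (1,2),\ (2,3),\ (2,4),\ (3,4),\ (4,5),
$$
and let $(c_2,c_3,c_4)=(-4,0,1)$. The sets with one exit are $\{3\}$, $\{4\}$, $\{3,4\}$ and $\{2,3,4\}$, with balances $0$, $1$, $1$ and $-3$. The only set with one entrance is $\{3\}$. Hence $(4,5)$ is the only locked edge, and there are two components, on which $\theta_{(4,5)}\ge\sqrt3$ and $\theta_{(4,5)}\le-\sqrt3$ respectively.

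No single neuron reveals this obstruction, but the least-squares fit with $F=\{(4,5)\}$ does. By (1), the three residuals always add up to at least $3$. Taking $x_{(2,3)}=1$, $x_{(2,4)}=2$ and all other entries zero gives the residual $(1,1,1)$, which is therefore optimal. It is positive exactly on the violating set $\{2,3,4\}$.

## 4 Conclusion

The connectedness theorem for DAG ReLU networks follows from three elementary facts. Components differ only in the signs of weights that cannot vanish. When a weight cannot vanish, a least-squares residual exhibits a set of neurons whose balance has to pass through that one edge. In an acyclic graph, such a set sits behind an out-bottleneck or after an in-bottleneck.

**Limitations.** Like the original theorem, these results describe the set on which unregularized gradient flow moves. Two parameters in the same component need not be joined by a training trajectory. We do not treat higher Betti numbers, or the separate results of Nurisso et al. (2026) on singularities.

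## A Appendix

Nothing in this appendix is used in the proof of Theorem 1.

### A.1 Proof of Corollary 2

Let $\mathbf 1_e$ be the indicator vector of $e$, and put $c'=c-t^2\tilde B\mathbf 1_e$. Changing only the coordinate $e$ shows that $\mathcal H_G(c)$ has a point with $\theta_e=t$ if and only if $\mathcal H_G(c')$ has a point with $\theta_e=0$. By (1), we have $c'(T)=c(T)+t^2$ when $\delta^+(T)=\{e\}$, and $c'(T)=c(T)-t^2$ when $\delta^-(T)=\{e\}$. In view of (2), condition (3) for $c'$ and $F=\{e\}$ is therefore equivalent to $t^2\ge m_e$. Proposition 1 concludes the proof. ∎

### A.2 Comparison with the original proof

In the middle column, lemma numbers refer to Nurisso et al. (2026).

| Step | Original proof | This proof |
|---|---|---|
| From connectedness to vanishing weights | Quoted from López de Medrano (2023) | Proved in Proposition 2 |
| Non-emptiness | Separate construction along paths | The case $F=\emptyset$ of Proposition 1 |
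| Auxiliary networks | One per bottleneck, with two new nodes and five kinds of arcs | None |
| From local to global solutions | Lemma 1, with three cases, gluing and rebalancing | None |
| Existence of a flow | Hoffman's theorem, quoted | Proved in Proposition 1 |
| Form of the obstruction | Lemmas 2–4 on positive cuts, then a computation of cut values | Lemma 1 |
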